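# Semidefinite Relaxation of a Generalized Concave Multiplicative Function: Nearly Tight Size Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** This article studies the size of convex relaxations of the problem (P) of maximizing a concave function plus a sum of $p\ge2$ products of positive concave functions over a compact convex set. A relaxation is required to give the optimal value to within $\epsilon$ under every linear perturbation of the objective of norm at most one. Its size is the total number of entries in its linear matrix inequalities. For each fixed instance with semidefinite representable data, Benson's reformulation of problem (P) gives a relaxation of size $O(\epsilon^{-p/2})$. We show that, in the worst case, this exponent cannot be lowered by more than $1/2$. For every $p\ge2$ and $\eta>0$ there is a fixed instance, with affine factors and a spectrahedral feasible set, for which every semidefinite relaxation has size $\Omega(\epsilon^{-(p-1)/2+\eta})$. It follows that for every $k$ there is a compact convex semialgebraic set whose semidefinite $\epsilon$-approximations need matrices of total order $\Omega(\epsilon^{-k})$.

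**Keywords** Global optimization · Multiplicative programming · Concave envelopes · Semidefinite programming · Extended formulations

## 1 Introduction

### 1.1 Problem Statement

We consider the generalized concave multiplicative program of Benson [1],

$$\text{(P)}\qquad \max_{x\in X} f(x),\qquad f(x)=g(x)+\sum_{i=1}^p f_i(x)g_i(x).$$

Here $p\ge2$, the set $X\subseteq\mathbb R^n$ is nonempty, compact and convex, the functions $g,f_i,g_i$ are concave on $\mathbb R^n$, and $f_i,g_i$ are positive on $X$. We ask how large a convex program must be if it is to replace problem (P) to a prescribed accuracy.

**Definition 1.1** A *semidefinite representation* of a set $S$ is a description

$$S=\{\xi \mid \text{there is } \zeta \text{ with } (\xi,\zeta)\in\mathcal E \text{ and } L_j(\xi,\zeta)\succeq0,\ j=1,\dots,m\},$$

where $\mathcal E$ is an affine subspace and $L_j$ is an affine map into the real symmetric matrices of order $r_j$. Its *size* is $\sum_j r_j^2$, and its *total order* is $\sum_j r_j$.

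A linear inequality thus has size 1, and a three-dimensional second-order cone constraint has size 4. Equations and auxiliary variables are free, and the coefficients may be arbitrary real numbers.

**Definition 1.2** A set $S\subseteq\mathbb R^n\times\mathbb R$ is an *$\epsilon$-relaxation* of problem (P) when

(i) $(x,f(x))\in S$ for all $x\in X$;

(ii) for every $c\in\mathbb R^n$ with Euclidean norm $|c|\le1$,

$$\sup_{(x,\tau)\in S}\,[\tau+\langle c,x\rangle]\le \max_{x\in X}\,[f(x)+\langle c,x\rangle]+\epsilon .$$

Some variation of the objective is needed in (ii), since otherwise a single inequality containing the optimal value would qualify. The term $\langle c,x\rangle$ changes only $g$ and leaves the products as they are.

### 1.2 Applications

Definitions 1.1 and 1.2 cover several standard devices of global optimization.

The first is the concave envelope $f^X$, the least concave function that overestimates $f$ on $X$. The hypograph of any function between $f$ and $f^X+\epsilon$ is an $\epsilon$-relaxation. Our lower bound therefore limits all semidefinite approximations of the envelope, including those that treat the products jointly. The bounds used in [1] treat them one at a time, by means of the envelopes of Al-Khayyal and Falk [2].

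The second is a hierarchy of semidefinite relaxations, such as that of Lasserre [3]. The lower bound applies whatever functions are used in place of monomials.

The third is a fixed partition with one semidefinite subproblem for each cell. The subproblems can be combined into one program by the disjunctive construction of Balas [4].

### 1.3 Problem Classification

Methods for multiplicative programs exploit the fact that $p$ may be much smaller than $n$. Konno, Kuno and Yajima [5] did so for sums of products of convex functions. Benson [1] reduced problem (P) to a search in $\mathbb R^p$, with one convex program for each point searched. Vavasis [6] used a grid in the nonconvex directions to approximate indefinite quadratic programs. Such grids have on the order of $\epsilon^{-p/2}$ points.

It is not evident that a relaxation must be comparably large. A polygon that approximates a disc to within $\epsilon$ has $\Omega(\epsilon^{-1/2})$ sides. Yet Ben-Tal and Nemirovski [7] showed that $O(\log(1/\epsilon))$ inequalities suffice when auxiliary variables are allowed.

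Lower bounds that allow auxiliary variables rest on the factorization theorems of Yannakakis [8] and of Gouveia, Parrilo and Thomas [9]. For semidefinite programs, Lee, Raghavendra and Steurer [10] obtained superpolynomial bounds for explicit combinatorial problems. Recent work gives exponential bounds [11, 12] and treats approximations of the set of separable states [13]. These results concern families of growing dimension.

For a fixed set, Scheiderer [14] disproved the conjecture of Helton and Nie by showing that an exact semidefinite representation may fail to exist; see also Fawzi [15]. Lower bounds that grow as a power of $1/\epsilon$ are known for particular sum-of-squares hierarchies; see [16] and its references. We know of no published lower bound for arbitrary semidefinite relaxations of a fixed problem in which the exponent of $1/\epsilon$ grows with the number of nonconvex terms.

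### 1.4 Purpose, Significance and Content

We determine the worst-case exponent for problem (P) to within $1/2$.

**Theorem 1.1** *Fix an instance of problem* (P) *in which $X$ and the hypographs over $X$ of $g,f_i,g_i$ have semidefinite representations. For $0<\epsilon\le1$, it has an $\epsilon$-relaxation with a semidefinite representation of size $O(\epsilon^{-p/2})$.*

Theorem 1.1 follows directly from [1] and [4]. The main result is the following converse.

**Theorem 1.2** *Let $p\ge2$ and $\eta>0$. There are a constant $c_0>0$ and an instance of problem* (P)*, with $g,f_i,g_i$ affine and $X$ a compact spectrahedron, having the following property. For all sufficiently small $\epsilon>0$, every semidefinite representation of an $\epsilon$-relaxation has size at least*

$$c_0\,\epsilon^{-(p-1)/2+\eta}.$$

The instance depends on $p$ and $\eta$, but not on $\epsilon$. Its feasible set has an exact semidefinite description, so the growth in size is due to the $p$ products. Two products already rule out relaxations of size polylogarithmic in $1/\epsilon$. As $p$ grows, the worst-case exponent grows at the same rate as it does for a grid in Benson's search space.

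The proof uses a polynomial $P(t,\sigma)$ that is a sum of squares in $\sigma$ for each fixed $t$. We show that a relaxation of size polynomial in $1/\epsilon$ implicitly selects an approximate sum-of-squares decomposition. One inner product in that decomposition defines a function whose rank is at most the size of the relaxation plus one. This function is bounded but must change abruptly across a family of hyperplanes in $\mathbb R^p$, which forces its rank to be large.

Section 2 proves Theorem 1.1 and converts relaxations into factorizations. Section 3 constructs the instance. Section 4 proves the main analytic tool, an averaging theorem for positive semidefinite matrix functions. Section 5 proves Theorem 1.2. Consequences and limitations are discussed in Sects. 6 and 7.

## 2 Problem Reformulation

We begin with the disjunctive construction of [4].

**Lemma 2.1** *Let $S_1,\dots,S_k$ be nonempty bounded sets with semidefinite representations of sizes $N_1,\dots,N_k$. Then the convex hull of their union has a semidefinite representation of size $\sum_j(N_j+1)$.*

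*Proof* Take separate variables $(\xi_j,\zeta_j)$ for each representation, and multiply its constant terms by a new variable $\lambda_j\ge0$. Impose $\sum_j\lambda_j=1$ and $\xi=\sum_j\xi_j$. If $\lambda_j>0$, the $j$th system is solvable exactly when $\xi_j\in\lambda_jS_j$. If $\lambda_j=0$, any positive multiple of a solution can be added to a solution of the original system. Boundedness of $S_j$ then gives $\xi_j=0$. □

*Proof of Theorem 1.1* Following [1], put

$$\Phi(x,u)=g(x)+\sum_{i=1}^p\Big[2u_i\sqrt{f_i(x)}-\frac{u_i^2}{g_i(x)}\Big],\qquad u\ge0 .$$

Then

$$f(x)-\Phi(x,u)=\sum_{i=1}^p\frac{\big(u_i-\sqrt{f_i(x)}\,g_i(x)\big)^2}{g_i(x)} .$$

On $X$, each $\sqrt{f_i}\,g_i$ is bounded and each $g_i$ is bounded away from zero. Hence there is a grid $\mathcal U\subseteq\mathbb R^p_+$ with $O(\epsilon^{-p/2})$ points such that

$$f(x)-\epsilon\le\max_{u\in\mathcal U}\Phi(x,u)\le f(x),\qquad x\in X.$$

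Let $S_u=\{(x,\tau)\mid x\in X,\ \min_Xf\le\tau\le\Phi(x,u)+\epsilon\}$. The convex hull of the sets $S_u$, $u\in\mathcal U$, is an $\epsilon$-relaxation.

For $x\in X$, the inequality $\tau\le\Phi(x,u)+\epsilon$ is equivalent to the solvability of

$$\gamma\le g(x),\quad \alpha_i\le f_i(x),\quad \beta_i\le g_i(x),\quad
\begin{pmatrix}\alpha_i&t_i\\ t_i&1\end{pmatrix}\succeq0,\quad
\begin{pmatrix}\beta_i&1\\ 1&e_i\end{pmatrix}\succeq0,$$

$$\tau\le\gamma+\epsilon+\sum_i(2u_it_i-u_i^2e_i).$$

Thus $S_u$ has a representation whose size does not depend on $u$ or $\epsilon$. Apply Lemma 2.1 to the nonempty sets $S_u$. □

For the lower bound we need a form of the factorization theorem of [9], with a rescaling of the kind introduced by Briët, Dadush and Pokutta [17].

**Lemma 2.2** *Let $S$ have a semidefinite representation of size $N$. Let $\xi_i$, $i\in\mathcal I$, be points of $S$, and let $\ell_j$, $j\in\mathcal J$, be affine functions that are nonnegative on $S$. Suppose that both families are nonempty and semialgebraic and that $0<\ell_j(\xi_i)\le M$ for all $i,j$. Then there are positive semidefinite matrices $A_i,B_j$ of some order $r\le N+1$, Borel measurable in $i$ and $j$, such that*

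$$\ell_j(\xi_i)=\operatorname{tr}(A_iB_j),\qquad \operatorname{tr}A_i\le r,\qquad \operatorname{tr}B_j\le M .$$

*The matrices $B_j$ span a space of dimension at most $N+1$.*

*Proof* Let $Z$ be the set of feasible pairs $(\xi,\zeta)$, and replace $\mathcal E$ by the affine hull of $Z$. A vector in the kernel of a constraint matrix at a relative interior point of $Z$ lies in its kernel throughout $Z$, and hence throughout $\mathcal E$. Remove these kernels. The resulting block diagonal system $L\succeq0$ describes $Z$ and is strictly feasible on $\mathcal E$.

By conic duality, $\ell_j=\operatorname{tr}(LB'_j)+\beta_j$ on $\mathcal E$, where $B'_j\succeq0$ is block diagonal and $\beta_j\ge0$. Choose $(\xi_i,\zeta_i)\in Z$, and set $A_i=L(\xi_i,\zeta_i)\oplus1$ and $B_j=B'_j\oplus\beta_j$. By definable choice [18], both selections can be made semialgebraic, and hence Borel measurable. This gives everything except the trace bounds.

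If either family has a nonzero common kernel, compress both families to its orthogonal complement. This preserves the products $\operatorname{tr}(A_iB_j)$ and does not increase the dimension of the span. After finitely many such steps, a finite sum from each family is positive definite. In particular, the $A_i$ are bounded.

Let $\bar A$ maximize the determinant on the closed convex hull of the $A_i$. Replace $A_i$ by $\bar A^{-1/2}A_i\bar A^{-1/2}$ and $B_j$ by $\bar A^{1/2}B_j\bar A^{1/2}$, so that the maximizer becomes $I$. Differentiating $\log\det((1-h)I+hA_i)$ at $h=0$ gives $\operatorname{tr}A_i\le r$. Since $I$ lies in the closed convex hull of the $A_i$, we also have $\operatorname{tr}B_j\le M$. □

## 3 Construction of the Instance

Fix a positive integer $q$, to be chosen in Sect. 5. Introduce indeterminates

$$a=(a',a_p)\in\mathbb R^{p-1}\times\mathbb R,\qquad b=(b',b'')\in\mathbb R^q\times\mathbb R^4 .$$

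Let $\mathcal P$ be the span of all polynomials $h(a)$ and $h(a)k(b)$, where $h$ has degree at most two and $k$ is a form of degree four. The decision variable $x$ is a linear functional on $\mathcal P$. We identify it with the vector in $\mathbb R^n$ of its values on the monomials.

Let $X$ be the set of all $x$ such that

$$x(1)=1,\qquad x(|a|^2)\le p, \tag{1a}$$

$$x(h^2)\ge0\quad\text{for all $h(a,b)$ affine in $a$ and homogeneous quadratic in $b$}, \tag{1b}$$

$$x(\ell^2|b|^4)\le(q+1)^2\,x(\ell^2)\quad\text{for all affine }\ell(a). \tag{1c}$$

Each of (1b) and (1c) is one linear matrix inequality. Define

$$f(x)=\sum_{i=1}^p\big[x(a_i)^2-x(a_i^2)\big]. \tag{2}$$

We shall use the boxes

$$\mathcal A=[0,1]^{p-1}\times[-\tfrac12,\tfrac12],\qquad \mathcal B=[0,1]^q\times[-\tfrac12,\tfrac12)^4 .$$

**Lemma 3.1** *The set $X$ and the function $f$ define an instance of problem* (P) *with affine $g,f_i,g_i$, and $f\le0$ on $X$. For $(a,b)\in\mathcal A\times\mathcal B$, evaluation at $(a,b)$ is a point $x_{a,b}\in X$ with $f(x_{a,b})=0$.*

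*Proof* The last assertion holds because $|a|^2\le p$ and $|b|^2\le q+1$ on the boxes.

By (1b) and (1c), $x(\ell^2)\ge0$ for every affine $\ell$. Hence $x(a_i)^2\le x(a_i^2)\le p$, so $f\le0$, and the values of $x$ on monomials in $a$ are bounded. Since $|b|^4=\sum_{i,j}(b_ib_j)^2$, condition (1c) bounds the diagonal of the positive semidefinite matrix in (1b). Every remaining coordinate of $x$ is an entry of that matrix. Thus $X$ is compact.

Finally, take $f_i(x)=g_i(x)=x(a_i)+p>0$ and $g(x)=-\sum_i[x(a_i^2)+2p\,x(a_i)+p^2]$. □

We next describe the perturbations. For $0<\delta\le1$, $t\in\mathbb R$ and $\sigma\in\mathbb R^4$, let

$$P_\delta(t,\sigma)=\delta^2(\sigma_1^2\sigma_2^2+\sigma_3^2\sigma_4^2)+t^2(\sigma_1^2\sigma_3^2+\sigma_2^2\sigma_4^2)-4\delta t\,\sigma_1\sigma_2\sigma_3\sigma_4 .$$

For $\delta=\sigma_1=\sigma_2=1$, this is a polynomial of Choi and Lam [19] that is nonnegative but is not a sum of squares. Let

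$$\mathcal Y=[0,1/(4p)]^p,\qquad \mathcal V=[0,1/(5q)]^{4\times q}.$$

For $y=(v,z)\in\mathcal Y$, with $v\in\mathbb R^{p-1}$, and for $V\in\mathcal V$, put

$$t(a,y)=a_p-\langle v,a'\rangle-z,\qquad P_{\delta,y,V}(a,b)=P_\delta\big(t(a,y),\,b''-Vb'\big).$$

Then $P_{\delta,y,V}\in\mathcal P$. Fix a constant $\kappa\ge32(q+1)^2$ that also bounds the Euclidean norms of the coefficient vectors of all these polynomials.

**Lemma 3.2** *The polynomial $P_\delta$ is nonnegative. Moreover, $\kappa f(x)\le x(P_{\delta,y,V})$ for all $x\in X$, $0<\delta\le1$, $y\in\mathcal Y$ and $V\in\mathcal V$.*

*Proof* Put $\varrho=\sqrt{2(\delta^2+t^2)}$ and

$$\mu_{1,2}=\sigma_1\sigma_2\pm\sigma_3\sigma_4,\quad \mu_{3,4}=\sigma_1\sigma_3\pm\sigma_2\sigma_4,\quad
\varphi_{1,2}(t)=\frac{\delta(\delta\mp t)}{\varrho},\quad \varphi_{3,4}(t)=\frac{t(\delta\mp t)}{\varrho}.$$

Expansion gives

$$P_\delta(t,\sigma)=\sum_{j=1}^4\varphi_j(t)^2\mu_j^2, \tag{3}$$

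which proves nonnegativity. With $\theta=\arctan(t/\delta)$, we have $(\delta\mp t)/\varrho=\cos(\theta\pm\pi/4)$ and $\theta'=\delta/(\delta^2+t^2)$. It follows that $|\varphi_j'|\le2$.

Fix a real number $t_0$ and write $h=t-t_0$. Since $P_\delta$ is quadratic in $t$, identity (3) and its derivative at $t_0$ give

$$P_\delta+4h^2\sum_j\mu_j^2=\sum_j\big(\varphi_j(t_0)+h\varphi_j'(t_0)\big)^2\mu_j^2+h^2\sum_j\big(4-\varphi'_j(t_0)^2\big)\mu_j^2+h^2(\sigma_1^2\sigma_3^2+\sigma_2^2\sigma_4^2).$$

Substitute $t=t(a,y)$ and $\sigma=b''-Vb'$. The form $|\sigma|^4-\sum_j\mu_j^2$ is a sum of squares of quadratic forms. So is

$$4|b|^4-|\sigma|^4=(2|b|^2-|\sigma|^2)(2|b|^2+|\sigma|^2),$$

because $V$ has operator norm at most one. Therefore $P_{\delta,y,V}+16h^2|b|^4$ is a sum of squares of the type in (1b). By (1c),

$$x(P_{\delta,y,V})\ge-16(q+1)^2\,x(h^2).$$

Now take $t_0=x(t(\cdot,y))$. The matrix $\Gamma=[x(a_ia_j)-x(a_i)x(a_j)]$ is positive semidefinite, with trace $-f(x)$. For $\nu=(-v,1)$ we have $x(h^2)=\nu^T\Gamma\nu\le-2f(x)$. Hence $x(P_{\delta,y,V})\ge32(q+1)^2f(x)\ge\kappa f(x)$. □

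## 4 Averaging and Sums of Squares

We show that the average of a positive semidefinite matrix function over a random family of parallel affine subspaces is very close to a sum of squares of low degree. The idea of replacing a semidefinite factorization by low-degree squares comes from [10]. The argument here is different: it reduces the error by a power of the degree at each of several averaging steps.

Let $\mathbb T=\mathbb R/\mathbb Z$ and $e(\theta)=\exp(2\pi i\theta)$. For matrices, $\|\cdot\|_1$ is the trace norm and $\|\cdot\|_2$ is the Frobenius norm. For a function $A$ on $\mathbb T^4$ whose values are Hermitian matrices of order $r$, put

$$\|A\|=\int_{\mathbb T^4}\|A(\sigma)\|_1\,d\sigma,$$

and denote its Fourier coefficients by $\hat A(\xi)$, $\xi\in\mathbb Z^4$.

**Definition 4.1** For a positive integer $R$, let $\Sigma_R$ be the set of functions $F^*F$, where $F$ is a matrix trigonometric polynomial on $\mathbb T^4$ with $r$ columns, any finite number of rows, and frequencies in $[-R,R]^4$. Put $d_R(A)=\inf_{Q\in\Sigma_R}\|A-Q\|$.

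The function $F^*F$ depends linearly on the Gram matrix of the coefficients of $F$, and the trace of that Gram matrix equals $\|F^*F\|$. Hence $\Sigma_R$ is a closed convex cone in a finite-dimensional space. It is also invariant under translations of $\mathbb T^4$.

We use the inequality of Powers and Størmer [20]: for positive semidefinite matrices $A$ and $Q$,

$$\|A^{1/2}-Q^{1/2}\|_2^2\le\|A-Q\|_1. \tag{4}$$

The next lemma says that if $A$ is close to a sum of squares, then its low frequencies can be matched much more closely.

**Lemma 4.1** *Let $A$ be integrable and positive semidefinite on $\mathbb T^4$. There is $Q\in\Sigma_{3R}$ such that*

$$\|\hat A(\xi)-\hat Q(\xi)\|_1\le\|A\|\quad\text{for all }\xi, \tag{5}$$

$$\|\hat A(\xi)-\hat Q(\xi)\|_1\le\frac{8|\xi|_\infty}{R}\,d_R(A)\quad\text{for }|\xi|_\infty\le R. \tag{6}$$

*Proof* Let $d=d_R(A)$. If $d=0$, take $Q=A$. Otherwise choose $Q_0=F_0^*F_0\in\Sigma_R$ with $\|A-Q_0\|<2d$. By adding a small multiple of $I$, we may assume that $Q_0$ is positive definite everywhere.

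Put $U=F_0Q_0^{-1/2}$ and $F=UA^{1/2}$. Then $U^*U=I$, $F^*F=A$ and $F-F_0=U(A^{1/2}-Q_0^{1/2})$. Parseval's identity and (4) give

$$\sum_k\|\hat F(k)\|_2^2=\|A\|,\qquad \sum_{|k|_\infty>R}\|\hat F(k)\|_2^2\le2d. \tag{7}$$

For each $L\in\{2R,\dots,3R-1\}$, partition $\mathbb Z$ into the intervals $-L+6Rj+\{0,\dots,6R-1\}$, $j\in\mathbb Z$. Let $\Pi_L$ be the product partition of $\mathbb Z^4$. One of its cubes contains all the lattice points of $[-2R,2R]^4$.

For $\Omega\in\Pi_L$, let $F_\Omega$ be the part of the Fourier series of $F$ with frequencies in $\Omega$. Multiplication by a scalar character moves these frequencies into $[-3R,3R]^4$ and does not change $F_\Omega^*F_\Omega$. Thus

$$Q=\frac1R\sum_L\sum_{\Omega\in\Pi_L}F_\Omega^*F_\Omega$$

belongs to $\Sigma_{3R}$; the series converges in norm by (7).

Let $\pi(k,\xi)$ be the fraction of the $R$ partitions that separate $k$ from $k+\xi$. Then

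$$\hat A(\xi)-\hat Q(\xi)=\sum_k\pi(k,\xi)\,\hat F(k)^*\hat F(k+\xi).$$

The inequality $\|M^*M'\|_1\le\|M\|_2\|M'\|_2$ and the Cauchy–Schwarz inequality give (5).

Suppose that $|\xi|_\infty\le R$. Two consecutive integers are separated for at most one value of $L$, so $\pi(k,\xi)\le4|\xi|_\infty/R$. If $k$ or $k+\xi$ lies in $[-R,R]^4$, then both lie in $[-2R,2R]^4$, and $\pi(k,\xi)=0$. The second relation in (7) now gives (6). □

For a function $A(w,\sigma)$ on $[0,1]^k\times\mathbb T^4$ and a real $4\times k$ matrix $V$, define

$$(T_VA)(\sigma)=\int_{[0,1]^k}A(w,\sigma+Vw)\,dw .$$

For random $V$, this operation suppresses the frequencies that (6) does not control well.

**Lemma 4.2** *Let $k\ge9$, let $V$ be uniform on $[0,\lambda]^{4\times k}$, and let $1\le K\le R$. Let $A$ be measurable and positive semidefinite, with $\|A(w,\cdot)\|\le1$ for every $w$. Then*

$$\mathbb E_V\,d_{3R}(T_VA)\le\frac{648K^5}{R}\int d_R(A(w,\cdot))\,dw+C\sqrt r\,K^{4-k/2},$$

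*where $C$ depends only on $k$ and $\lambda$.*

*Proof* Both sides are continuous in the norm $\int\|A(w,\cdot)\|\,dw$. We may therefore assume that $w\mapsto A(w,\cdot)$ takes finitely many values. Apply Lemma 4.1 to each value, obtaining a measurable function $Q(w,\sigma)$, and put $D=A-Q$. Since $T_VQ\in\Sigma_{3R}$,

$$d_{3R}(T_VA)\le\sum_{\xi\in\mathbb Z^4}\Big\|\int\hat D(w,\xi)\,e(\langle V^T\xi,w\rangle)\,dw\Big\|_1 .$$

There are at most $81K^4$ frequencies with $|\xi|_\infty\le K$. By (6), they contribute at most the first term of the bound.

For any other $\xi$, choose $i$ with $|\xi_i|=|\xi|_\infty$, and condition on all rows of $V$ except the $i$th. Then $V^T\xi$ is uniform on a cube of side $\lambda|\xi|_\infty$ in $\mathbb R^k$. Plancherel's theorem and (5) give

$$\mathbb E_V\Big\|\int\hat D(w,\xi)\,e(\langle V^T\xi,w\rangle)\,dw\Big\|_2^2\le(\lambda|\xi|_\infty)^{-k}.$$

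To finish, use $\|\cdot\|_1\le\sqrt r\,\|\cdot\|_2$ and $\sum_{|\xi|_\infty>K}|\xi|_\infty^{-k/2}=O(K^{4-k/2})$. □

**Theorem 4.1** *For every $\gamma>0$ there are a positive integer $q$ and a constant $C$ with the following property. Let $r$ and $R$ be positive integers. Let $A$ be a measurable function on $[0,1]^q\times\mathbb T^4$ whose values are positive semidefinite matrices of order $r$ and trace at most one. If $V$ is uniform on $[0,1/(5q)]^{4\times q}$, then*

$$\mathbb E_V\,d_R(T_VA)\le C\sqrt r\,R^{-\gamma}.$$

*Proof* Let $J=\lceil6\gamma\rceil$, $k=2J+8$ and $q=Jk$. Since $d_R(T_VA)\le1$, we may assume that $R\ge3^J$. Put $R_0=\lfloor R/3^J\rfloor$ and $K=R_0^{1/6}$.

Split $w=(w_1,\dots,w_J)$ and $V=(V_1,\dots,V_J)$ into groups of $k$ coordinates and $k$ columns. Define

$$A_j(w_{j+1},\dots,w_J,\sigma)=\int A\Big(w,\ \sigma+\sum_{i\le j}V_iw_i\Big)\,dw_1\cdots dw_j .$$

Each $A_j$ is positive semidefinite with trace at most one. Let $D_j$ be the mean of $d_{3^jR_0}(A_j(w_{j+1},\dots,w_J,\cdot))$ over $V_1,\dots,V_j$ and $w_{j+1},\dots,w_J$.

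The function $A_{j-1}$ does not depend on $V_j$, and $A_j$ is obtained from it by applying $T_{V_j}$ in the variable $w_j$. Lemma 4.2 therefore gives

$$D_j\le648R_0^{-1/6}D_{j-1}+C\sqrt r\,R_0^{-J/6}.$$

Since $D_0\le1$, we obtain $D_J\le C'\sqrt r\,R_0^{-J/6}$, with $C'$ depending only on $\gamma$. Finally, $A_J=T_VA$ and $R/2\le3^JR_0\le R$. □

## 5 Lower Bound

Fix $p\ge2$ and $\eta>0$, and put

$$\eta_0=\min\Big\{\frac1{12},\ \frac{\eta}{3(p-1)}\Big\},\qquad \gamma=\frac{p+4}{\eta_0}.$$

Take $q$ from Theorem 4.1. This fixes the instance (1)–(2) and the constant $\kappa$. For small $\epsilon>0$, set

$$R=\lceil\epsilon^{-\eta_0}\rceil,\qquad \delta=R^3\sqrt\epsilon. \tag{8}$$

As $\epsilon\to0$, we have $R\to\infty$ and $\delta\le8\epsilon^{1/2-3\eta_0}\to0$. Throughout this section, constants depend only on $p$ and $\eta$, and $\epsilon$ is sufficiently small in terms of them.

### 5.1 Local Estimates

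We first identify a quantity that is constrained in every low-degree approximate decomposition of $P_\delta(t,\cdot)+\kappa\epsilon$ into squares. For $I\subseteq\{1,2,3,4\}$, write $\partial_I=\prod_{i\in I}\partial/\partial\sigma_i$, and let $\mathbb R^I$ be the corresponding coordinate subspace.

**Lemma 5.1** *Let $|t|\le1$. Let $G$ be a trigonometric polynomial on $\mathbb T^4$, with values in a finite-dimensional Hilbert space and frequencies in $[-R,R]^4$. Suppose that*

$$\int_{\mathbb T^4}|G|^2\,d\sigma\le10,\qquad \int_{[-1/4,1/4]^4}\big|\,|G(\sigma)|^2-P_\delta(t,\sigma)-\kappa\epsilon\,\big|\,d\sigma\le9\epsilon^2. \tag{9}$$

*Then, for a constant $C_*\ge1$, the number $H=\delta^{-2}\operatorname{Re}\langle\partial_{\{1,2\}}G(0),\partial_{\{3,4\}}G(0)\rangle$ satisfies*

$$|H|\le C_*,\qquad \Big|H+\frac{2t}{\delta}\Big|\le C_*\Big(\frac{t^2}{\delta^2}+\frac1R\Big). \tag{10}$$

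*Proof* Regard $G$ as a periodic function on $\mathbb R^4$. By (9) and the Cauchy–Schwarz inequality for its Fourier series, $|G|\le CR^2$ everywhere.

Fix a Schwartz function $\phi$ on $\mathbb R$ whose Fourier transform equals one on $[-2,2]$. On $\mathbb R^I$, put $\Theta_I(\sigma)=\prod_{i\in I}R\phi(R\sigma_i)$. Convolution with $\Theta_I$ reproduces all polynomials, and also all trigonometric polynomials with frequencies in $[-2R,2R]^I$. Since $\phi$ decays rapidly and $R\ge\epsilon^{-\eta_0}$,

$$\int_{|\sigma|_\infty\ge1/8}R^4(1+|\sigma|)^4\,|\partial^\alpha\Theta_I(\sigma)|\,d\sigma\le C\epsilon^2,\qquad|\alpha|\le4. \tag{11}$$

Let $E=|G|^2-P_\delta(t,\cdot)-\kappa\epsilon$. Then $\partial^\alpha E=E*\partial^\alpha\Theta_{\{1,2,3,4\}}$. For $|\sigma|_\infty\le1/8$, split this convolution into the part where the argument of $E$ lies in $[-1/4,1/4]^4$ and the remainder. Using (9) for the first part and (11) for the second, we get

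$$|\partial^\alpha E(\sigma)|\le CR^8\epsilon^2\le C\epsilon,\qquad |\sigma|_\infty\le\tfrac18,\quad|\alpha|\le4. \tag{12}$$

On $\mathbb R^I$ we have $P_\delta(t,\sigma)\le Cs_I^2|\sigma|^4$, with $s_I$ as in the table below. By (12), $|G(\sigma)|\le C(\sqrt\epsilon+s_I|\sigma|^2)$ for $\sigma\in\mathbb R^I$ with $|\sigma|_\infty\le1/8$. Convolve the restriction of $G$ to $\mathbb R^I$ with $\partial_I\Theta_I$, and use (11) for the tail. This gives

$$|\partial_IG(0)|\le CR^{|I|}\big(\sqrt\epsilon+s_IR^{-2}\big).$$

For $I=\emptyset$, the same bound follows directly from (12). Since $\sqrt\epsilon=\delta R^{-3}$, we obtain the last column of the table.

| $I$ | $s_I$ | Bound for $\lvert\partial_IG(0)\rvert$, up to a constant |
|---|---|---|
| $\emptyset$ | $0$ | $\delta R^{-3}$ |
| one element | $0$ | $\delta R^{-2}$ |
| $\{1,4\}$, $\{2,3\}$ | $0$ | $\delta R^{-1}$ |
| $\{1,2\}$, $\{3,4\}$ | $\delta$ | $\delta$ |
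| $\{1,3\}$, $\{2,4\}$ | $\lvert t\rvert$ | $\lvert t\rvert+\delta R^{-1}$ |
| three elements | $\delta+\lvert t\rvert$ | $R(\delta+\lvert t\rvert)$ |
| four elements | $\delta+\lvert t\rvert$ | $R^2(\delta+\lvert t\rvert)$ |

The row for $\{1,2\}$ and $\{3,4\}$ gives the first inequality in (10). For the second, Leibniz's rule and (12) give

$$\sum_I\langle\partial_IG(0),\partial_{I^c}G(0)\rangle=\partial_{\{1,2,3,4\}}|G|^2(0)=-4\delta t+O(\epsilon).$$

The terms $I=\{1,2\}$ and $I=\{3,4\}$ add up to $2\delta^2H$. By the table, every other term is

$$O\big(\delta(\delta+|t|)/R+(|t|+\delta/R)^2\big)=O(t^2+\delta^2/R).$$

Division by $2\delta^2$ completes the proof. □

### 5.2 Rank Estimate

A function $H(a,y)$ has *rank at most $k$* when it is a sum of $k$ products $\alpha(a)\beta(y)$ of measurable functions. We bound the rank from below by correlating $H$ with a kernel of small operator norm. This method is standard in communication complexity; see, for example, Forster [21].

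**Lemma 5.2** *Let $H:\mathcal A\times\mathcal Y\to\mathbb R$ have rank at most $k$, and let $\mathcal A_0\subseteq\mathcal A$ have measure at most $\delta^2$. Suppose that $H(a,y)=0$ for $a\in\mathcal A_0$, and that $H(a,y)$ satisfies* (10) *with $t=t(a,y)$ for all other $a$ and all $y$. Then $k\ge c_1\delta^{-(p-1)}$ for a constant $c_1>0$.*

*Proof* We first construct a test function. Let $s_0=1/(8C_*)$. Choose a smooth odd function $\psi_0$, supported in $s_0\le|s|\le2s_0$ and nonnegative for $s>0$, with $\int|\psi_0|=1$. Choose a smooth compactly supported function $\chi$ with integral one and vanishing moments of orders $1,\dots,p$. Put $\chi_\Lambda(s)=\Lambda^{-1}\chi(s/\Lambda)$.

Since $\int\psi_0=0$, we have $\int|\psi_0*\chi_\Lambda|\le2s_0\Lambda^{-1}\int|\chi'|$. Fix $\Lambda$ so large that this is at most $s_0/(2C_*)$, and let

$$\psi=\psi_0-\psi_0*\chi_\Lambda .$$

This function is smooth, compactly supported and independent of $\epsilon$. The moment conditions give

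$$|\hat\psi(\xi)|\le C\min\{1,|\xi|^{p+1}\}\le C|\xi|^{(p-1)/2}. \tag{13}$$

Suppose that a measurable function $h$ satisfies $|h(s)|\le C_*$ and $|h(s)+2s|\le C_*(s^2+1/R)$ on an interval containing the supports of $\psi_0$ and $\psi$. Then, for large $R$,

$$\int\psi h\le-2s_0+C_*\Big(4s_0^2+\frac1R\Big)+\frac{s_0}2\le-\frac{s_0}2. \tag{14}$$

Put $\Psi(a,y)=\delta^{-1}\psi(t(a,y)/\delta)$. Define $\tilde H=H$ for $a\notin\mathcal A_0$. For $a\in\mathcal A_0$, define $\tilde H=-2s/(1+s^2)$ with $s=t(a,y)/\delta$. Then $\tilde H$ satisfies (10) everywhere.

For fixed $a'$ and $y$, the values of $t(a,y)$ cover $[-1/4,1/4]$ as $a_p$ varies. Hence (14) gives $\int\Psi\tilde H\,da_p\le-s_0/2$. Replacing $\tilde H$ by $H$ changes the full integral by $O(\delta^{-1}\delta^2)$. Thus, for a constant $c_2>0$,

$$\Big|\iint\Psi H\,da\,dy\Big|\ge c_2. \tag{15}$$

Next let $\alpha\in L^2(\mathcal A)$ and $\beta\in L^2(\mathcal Y)$, extended by zero. Let $\hat\alpha$ and $\hat\beta$ be their Fourier transforms in $a_p$ and $z$. Fourier inversion for $\psi$ gives

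$$\iint\Psi\alpha\beta\,da\,dy=\int\hat\psi(\delta\xi)\Big[\iint\hat\alpha(a',-\xi)\,\hat\beta(v,\xi)\,e(-\xi\langle v,a'\rangle)\,da'\,dv\Big]d\xi .$$

By Plancherel's theorem in $\mathbb R^{p-1}$, the bracket has modulus at most

$$|\xi|^{-(p-1)/2}\,\|\hat\alpha(\cdot,-\xi)\|_{L^2}\,\|\hat\beta(\cdot,\xi)\|_{L^2}.$$

Using (13), the Cauchy–Schwarz inequality and Plancherel's theorem in $\xi$, we get

$$\Big|\iint\Psi\alpha\beta\,da\,dy\Big|\le C\delta^{(p-1)/2}\|\alpha\|_{L^2}\|\beta\|_{L^2}. \tag{16}$$

The singular value decomposition of $H$ has at most $k$ terms. Its singular values add up to at most $\sqrt k\,\|H\|_{L^2}\le C_*\sqrt k$. Applying (16) to each term and comparing with (15) gives $c_2\le C\delta^{(p-1)/2}\sqrt k$. □

### 5.3 Proof of Theorem 1.2

Let $S$ be an $\epsilon$-relaxation of the instance (1)–(2), with a representation of size $N$. We may assume that $N\le\epsilon^{-p/2}$, since otherwise the bound holds.

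*Step 1: Factorization.* Apply Definition 1.2(ii) to the perturbation $\langle c,x\rangle=-x(P_{\delta,y,V})/\kappa$. By Lemma 3.2, the affine function

$$\ell_{y,V}(x,\tau)=x(P_{\delta,y,V})+\kappa\epsilon-\kappa\tau$$

is nonnegative on $S$. By Lemma 3.1, $S$ contains $(x_{a,b},0)$ for every $(a,b)\in\mathcal A\times\mathcal B$. At these points $0<\ell_{y,V}\le9$, because $|t(a,y)|\le1$, $|b''-Vb'|_\infty\le1$ and $\kappa\epsilon\le1$.

Lemma 2.2 gives positive semidefinite matrices of order $r\le N+1$ such that

$$P_{\delta,y,V}(a,b)+\kappa\epsilon=\operatorname{tr}\big(A(a,b)B(y,V)\big),\qquad\operatorname{tr}A\le r,\qquad\operatorname{tr}B\le9. \tag{17}$$

The matrices $B(y,V)$ span a space of dimension at most $N+1$.

*Step 2: Averaging.* Extend $A$ periodically in $b''$, and put

$$\bar A_V(a,\sigma)=\int_{[0,1]^q}A\big(a,(b',\sigma+Vb')\big)\,db' .$$

By (17), $\operatorname{tr}(\bar A_V(a,\sigma)B(y,V))\le9$ on all of $\mathbb T^4$. If $|\sigma|_\infty\le1/4$, then $\sigma+Vb'$ lies in $[-1/2,1/2)^4$, and so

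$$\operatorname{tr}\big(\bar A_V(a,\sigma)B(y,V)\big)=P_\delta(t(a,y),\sigma)+\kappa\epsilon. \tag{18}$$

Apply Theorem 4.1 to $A(a,\cdot)/r$ and integrate over $\mathcal A$, which has measure one. Since $r\le2\epsilon^{-p/2}$ and $R^{-\gamma}\le\epsilon^{p+4}$, there is $V\in\mathcal V$ such that

$$\int_{\mathcal A}d_R\big(\bar A_V(a,\cdot)\big)\,da\le Cr^{3/2}R^{-\gamma}\le\epsilon^3 .$$

Fix this $V$, and write $B(y)=B(y,V)$. Let $\mathcal A_0$ be the set where the integrand is at least $\epsilon^2$. Its measure is at most $\epsilon\le\delta^2$.

For $a\notin\mathcal A_0$, choose a trigonometric polynomial $F_a$ as in Definition 4.1 with

$$\|\bar A_V(a,\cdot)-F_a^*F_a\|<\epsilon^2. \tag{19}$$

The choice is measurable if we take the first suitable member of a fixed sequence $F^{(j)}$ for which the functions $F^{(j)*}F^{(j)}$ are dense in $\Sigma_R$. For $a\in\mathcal A_0$, put $F_a=0$. Note that $F_a$ does not depend on $y$.

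*Step 3: Rank.* Let $G_{a,y}(\sigma)=F_a(\sigma)B(y)^{1/2}$, regarded as a vector with the Frobenius inner product. Then $|G_{a,y}|^2=\operatorname{tr}(F_a^*F_aB(y))$. By (19) and $\operatorname{tr}B\le9$, this function differs from $\operatorname{tr}(\bar A_V(a,\cdot)B(y))$ by at most $9\epsilon^2$ in $L^1(\mathbb T^4)$ when $a\notin\mathcal A_0$. Together with (18) and the bound preceding it, this gives (9).

By Lemma 5.1, the function

$$H(a,y)=\delta^{-2}\operatorname{Re}\operatorname{tr}\Big(\big[\partial_{\{1,2\}}F_a(0)\big]^*\big[\partial_{\{3,4\}}F_a(0)\big]B(y)\Big)$$

satisfies (10) for $a\notin\mathcal A_0$. It vanishes for $a\in\mathcal A_0$.

For each $a$, the value $H(a,y)$ is a real linear function of $B(y)$. Expanding $B(y)$ in a basis of its span shows that $H$ has rank at most $N+1$. Lemma 5.2 and (8) now give

$$N+1\ge c_1\delta^{-(p-1)}\ge c_1\,8^{-(p-1)}\,\epsilon^{-(p-1)/2+3\eta_0(p-1)} .$$

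The right-hand side tends to infinity, and $3\eta_0(p-1)\le\eta$. The theorem follows. □

## 6 Consequences and Computational Considerations

The bound persists when one relaxation is replaced by a list of subproblems.

**Corollary 6.1** *Consider the instance of Theorem* 1.2*. Let $S_1,\dots,S_k$ have semidefinite representations of sizes $N_1,\dots,N_k\ge1$, and suppose that their union is an $\epsilon$-relaxation. Then $\sum_jN_j=\Omega(\epsilon^{-(p-1)/2+\eta})$ as $\epsilon\to0$.*

*Proof* Intersect each set with a fixed box containing the graph of $f$ over $X$, and discard the empty sets. The convex hull of the union is still an $\epsilon$-relaxation. By Lemma 2.1, it has size at most $\sum_j(N_j+2n+3)\le(2n+4)\sum_jN_j$. □

The next result is a quantitative form of the failure of the Helton–Nie conjecture [14].

**Corollary 6.2** *For every positive integer $k$ there is a compact convex semialgebraic set $\mathcal K$ with the following property. As $\epsilon\to0$, every semidefinite representation of a set at Hausdorff distance less than $\epsilon$ from $\mathcal K$ has total order $\Omega(\epsilon^{-k})$.*

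*Proof* Apply Theorem 1.2 with $p=4k+2$ and $\eta=1/2$, and let $\mathcal K$ be the convex hull of the graph of $f$ over $X$. If $S$ is at Hausdorff distance less than $\epsilon$ from $\mathcal K$, then $S+[-\epsilon,\epsilon]^{n+1}$ is a $C\epsilon$-relaxation, with $C$ depending only on $n$. Representing it requires only $2(n+1)$ additional inequalities. Hence $S$ has size $\Omega(\epsilon^{-2k})$. The size is at most the square of the total order. □

Three considerations delimit these results.

First, they concern relaxations that are fixed before the linear perturbation is known. They do not bound the running time of an algorithm, such as that of [1], which adapts its partition to a single objective function.

Second, the dimension of the instance is large. For $p=2$ and $\eta=1/4$, the proof uses $\gamma=72$ and $q=376704$. We have not tried to reduce these numbers, and the lower bound is asymptotic in $\epsilon$.

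Third, the near agreement of Theorems 1.1 and 1.2 refers to the number of matrix entries. It carries over to the number of constraints when their orders are bounded. For the total order with unrestricted blocks, our results give the lower bound $\Omega(\epsilon^{-(p-1)/4+\eta})$ and the upper bound $O(\epsilon^{-p/2})$.

## 7 Concluding Remarks

Among fixed instances of problem (P) with semidefinite representable data, the worst-case exponent for the size of an $\epsilon$-relaxation lies between $(p-1)/2$ and $p/2$. The upper bound comes from a grid in the $p$-dimensional space of Benson's reformulation. The lower bound shows that no choice of auxiliary variables or linear matrix inequalities improves its exponent by more than $1/2$ in the worst case.

Two questions remain open. One is the exact exponent within this interval. The other is whether the worst-case exponent for the total order is also asymptotic to $p/2$.

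## References

1. Benson, H.P.: Global maximization of a generalized concave multiplicative function. J. Optim. Theory Appl. **137**, 105–120 (2008)
2. Al-Khayyal, F.A., Falk, J.E.: Jointly constrained biconvex programming. Math. Oper. Res. **8**, 273–286 (1983)
3. Lasserre, J.B.: Global optimization with polynomials and the problem of moments. SIAM J. Optim. **11**, 796–817 (2001)
4. Balas, E.: Disjunctive programming: properties of the convex hull of feasible points. Discrete Appl. Math. **89**, 3–44 (1998)
5. Konno, H., Kuno, T., Yajima, Y.: Global minimization of a generalized convex multiplicative function. J. Glob. Optim. **4**, 47–62 (1994)
6. Vavasis, S.A.: Approximation algorithms for indefinite quadratic programming. Math. Program. **57**, 279–311 (1992)
7. Ben-Tal, A., Nemirovski, A.: On polyhedral approximations of the second-order cone. Math. Oper. Res. **26**, 193–205 (2001)
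8. Yannakakis, M.: Expressing combinatorial optimization problems by linear programs. J. Comput. Syst. Sci. **43**, 441–466 (1991)
9. Gouveia, J., Parrilo, P.A., Thomas, R.R.: Lifts of convex sets and cone factorizations. Math. Oper. Res. **38**, 248–264 (2013)
10. Lee, J.R., Raghavendra, P., Steurer, D.: Lower bounds on the size of semidefinite programming relaxations. In: Proceedings of the 47th ACM Symposium on Theory of Computing, pp. 567–576 (2015)
11. Kothari, P.K., Lin, A.D.: Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300 (2026)
12. OpenAI: Exponential PSD rank of positively shifted matching matrices. Preprint, github.com/openai/math (2026)
13. Gharibian, S., Hecht, C., Rudolph, D.: Semidefinite extension complexity of the separable set, with applications to approximate disentanglers. arXiv:2609.09033 (2026)
14. Scheiderer, C.: Spectrahedral shadows. SIAM J. Appl. Algebra Geom. **2**, 26–44 (2018)
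15. Fawzi, H.: The set of separable states has no finite semidefinite representation except in dimension $3\times2$. Commun. Math. Phys. **386**, 1319–1335 (2021)
16. Taveira Blomenhofer, A., Gribling, S., Henrion, D., Korda, M., Kumar, P., Magron, V., Slot, L., Vargas, L.F., Vera, J.: Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638 (2026)
17. Briët, J., Dadush, D., Pokutta, S.: On the existence of 0/1 polytopes with high semidefinite extension complexity. Math. Program. **153**, 179–199 (2015)
18. van den Dries, L.: Tame Topology and O-minimal Structures. Cambridge University Press, Cambridge (1998)
19. Choi, M.-D., Lam, T.-Y.: Extremal positive semidefinite forms. Math. Ann. **231**, 1–18 (1977)
20. Powers, R.T., Størmer, E.: Free states of the canonical anticommutation relations. Commun. Math. Phys. **16**, 1–33 (1970)
21. Forster, J.: A linear lower bound on the unbounded error probabilistic communication complexity. J. Comput. Syst. Sci. **65**, 612–625 (2002)
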